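# Singular LQ Control without Algorithms: Stochastic Systems over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic linear-quadratic (LQ) control problem on $[0,1]$ with constant rational coefficients, one Brownian motion, full observation and no constraints. All weights are non-negative, and the control weight may be singular. For stabilizable systems over an infinite horizon, semidefinite programming and Riccati theory determine the optimal value and whether optimal controls exist. We show that over a finite horizon no algorithm does either, even when the system is fixed and the only cost is a terminal one. For one fixed system, the existence of an optimal control is undecidable. For another, the optimal values produced by rational terminal weights are exactly the non-negative upper semicomputable real numbers. Hence the value cannot in general be approximated to a prescribed accuracy, and the usual $\epsilon$-approximation can converge without any computable rate. The proofs rest on an embedding of every rational polynomial differential equation into the kernel of the solution to a stochastic Riccati equation.

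**Key words:** singular LQ control, stochastic Riccati equation, attainability, undecidability, forward-backward stochastic differential equation.

**AMS subject classification:** 93E20, 49N10, 03D35, 03D78.

## 1 Introduction

The subject of this paper is the stochastic linear-quadratic control problem

$$\text{(LQ)}\quad \min\quad J(x_0,u):=\mathbb E\Big[\int_0^1 (x^\top Qx+u^\top Ru)\,dt+x(1)^\top Gx(1)\Big] \tag{1}$$

$$\text{s.t.}\quad dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n. \tag{2}$$

The Brownian motion $W$ is one-dimensional. The control $u$ is any $\mathbb R^m$-valued process that is progressively measurable for the augmented filtration of $W$ and satisfies $\mathbb E\int_0^1|u|^2dt<\infty$. All matrices are constant, and $Q,R,G\succeq0$. The problem is therefore convex, and its value $V(x_0):=\inf_uJ(x_0,u)$ is finite.

When $R\succ0$, the Riccati equation

$$\begin{cases}\dot P+A^\top P+PA+C^\top PC+Q-(PB+C^\top PD)(R+D^\top PD)^{-1}(B^\top P+D^\top PC)=0,\\ R+D^\top PD\succ0,\qquad P(1)=G\end{cases}\tag{3}$$

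has a solution $P\succeq0$ on $[0,1]$. Whenever (3) is solvable on $[0,1]$, completion of squares gives a unique optimal control, in feedback form, and $V(x_0)=x_0^\top P(0)x_0$; see [19, Chapter 6].

Yao, Zhang and Zhou [17] set out to treat a singular $R$ just as completely. Their program is to find an optimal control or establish that there is none, and in the latter case to approximate the value by replacing $R$ with $R+\epsilon I$. They pursued it over an infinite horizon by semidefinite programming (SDP), first for deterministic and then for stochastic systems [18]. For a stabilizable system, the infinite-horizon value is given by an SDP [2], and the existence of optimal controls for all initial states is equivalent to an algebraic condition [16]. With rational data, the value is thus an algebraic number, and that existence question is decidable by Tarski's theorem.

Over a finite horizon, singular and indefinite weights have been studied in [1, 3, 15, 20], among other works. In particular, Sun, Li and Yong [15] characterize the existence of an optimal control by the convergence of the $\epsilon$-approximation. These characterizations involve a differential equation or a limit, and one would like a test that can be carried out on the matrices. Two examples indicate what such a test has to handle.

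**Example 1.1** Minimize $\mathbb E\,x(1)^2$ subject to $dx=\theta u\,dt+u\,dW$. Although $R=0$, equation (3) is solvable, and $V(x_0)=\exp(-\theta^2)x_0^2$.

**Example 1.2** Minimize $\mathbb E(\eta(1)-w_0\xi(1))^2$ subject to

$$d\xi=u\,dt+\xi\,dW,\qquad d\eta=u\,dW.$$

The kernel of $P(t)$ is the line $\eta=w(1-t)\xi$, where $w'=w^2$ and $w(0)=w_0$. Equation (3) is solvable on $[0,1]$ exactly when $w$ does not blow up by time $1$.

Our starting point is that Example 1.2 is universal. *Every* rational polynomial differential equation can be made to govern the kernel of $P(t)$, with one Brownian motion and $Q=R=0$. We deduce that neither half of the program of [17] can be made into an algorithm for (LQ). The existence of an optimal control is undecidable. The value can be any non-negative number that is computably approximable from above, so the error of the $\epsilon$-approximation need not have a computable bound tending to zero.

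Several ingredients have precedents. Treating the backward part of a forward-backward stochastic differential equation (FBSDE) as a controlled state is the optimal control method of Ma and Yong [11]. The quadratic term in Example 1.2 appears in the characteristic equation of [10]. Lifting a polynomial equation by monomials is classical [8]. Graça, Zhong and Buescu [6] showed that maximal intervals of existence can be noncomputable, and Graça, Buescu and Campagnolo [5] showed that their boundedness is undecidable for polynomial equations. We prove the version we need, with rational data and a prescribed integral, using Richardson's device [13] of detecting integers by sines. The form of our classification of values follows that of Hochman and Meyerovitch [7] for entropies of subshifts.

In §2 we develop the embedding. In §3 we state the main results and prove the part on the existence of optimal controls. The part on optimal values, and its consequences for regularization, are proved in §4. Examples follow in §5.

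We end the introduction with some terminology; see [14] for computability theory.

(i) (LQ) is *attainable* w.r.t. $x_0$ if some control achieves $V(x_0)$.

(ii) A set is *computably enumerable* (c.e.) if a program lists its elements.

(iii) A real number is *computable* if a program approximates it to any requested accuracy. It is *upper semicomputable* if it is the infimum of a c.e. set of rationals.

(iv) The *lifespan* of $w'=p(w)$, $w(0)=w_0$, is the right endpoint $\tau^*\in(0,\infty]$ of its maximal interval of existence.

Throughout, $\tau:=1-t$ is the time to go, and $c$ is a positive constant that may change from line to line.

## 2 Riccati Equation and Polynomial Flows

In this section $Q=R=0$ and $G=H^\top H$, where $H$ is $m\times n$. We call a pair $(\Phi,\Theta)$ of smooth matrix functions on an interval $(t_0,1]$ a *frame* if $\Phi(1)=H$, the matrix $\Phi D$ is invertible, and

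$$\dot\Phi+\Phi A=\Theta\Phi C,\qquad \Phi B=\Theta\Phi D. \tag{4}$$

Put $e:=\Phi x$ and $v:=\Phi(Cx+Du)$. Then (4) says that Itô's formula gives, identically in $(x,u)$,

$$de=\Theta v\,dt+v\,dW. \tag{5}$$

A frame thus reduces (LQ) to a matrix version of Example 1.1. Define

$$\dot\Sigma=-\Theta\Sigma\Theta^\top,\quad \Sigma(1)=I,\qquad \Pi:=\Sigma^{-1},\qquad P:=\Phi^\top\Pi\Phi. \tag{6}$$

The equation for $\Sigma$ is linear. Picard iteration shows that $\Sigma\succeq I$ and that $\Sigma(t)$ increases as $t$ decreases.

**Lemma 2.1** *Given a frame, $P$ solves (3) on $(t_0,1]$. For every control and every $t\in(t_0,1]$ with $t\ge0$,*

$$J(x_0,u)=\mathbb E\,x(t)^\top P(t)x(t)+\mathbb E\int_t^1\big|\Pi^{1/2}(v+\Sigma\Theta^\top\Pi e)\big|^2dt'. \tag{7}$$

*Moreover, $P(t)\preceq cI$ for these $t$, with $c$ independent of $t$.*

**Proof.** We have $\dot\Pi=\Pi\Theta\Sigma\Theta^\top\Pi$. By (5), the drift of $x^\top Px=e^\top\Pi e$ is

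$$e^\top\Pi\Theta\Sigma\Theta^\top\Pi e+2e^\top\Pi\Theta v+v^\top\Pi v=\big|\Pi^{1/2}(v+\Sigma\Theta^\top\Pi e)\big|^2.$$

Taking expectations gives (7). Since $\Phi D$ is invertible, $D^\top PD\succ0$, and for each $x$ the minimum of this drift over $u$ is zero. This is (3). Finally, apply (7) to the system started from $x$ at time $t$, with $u=0$. It shows that $x^\top P(t)x$ is at most the uncontrolled cost, which is at most $c|x|^2$. □

The next lemma describes what happens where a frame breaks down.

**Lemma 2.2** *Suppose $t_0\ge0$, and let $\Pi_0$ be the decreasing limit of $\Pi(t)$ as $t\downarrow t_0$.*

*(i) If $a\in\operatorname{range}\Pi_0$, then $a^\top\Phi(t)$ is bounded on $(t_0,1]$.*

*(ii) If $\operatorname{range}\Pi_0\subseteq\mathbb Ro$ for a unit vector $o$, then $o^\top\Pi_0o=\lim_{t\downarrow t_0}1/(o^\top\Sigma(t)o)$.*

*(iii) If $\Pi_0=0$, then $P(t)\to0$ as $t\downarrow t_0$.*

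**Proof.** For $t\le t'$ we have $\Pi(t)\Sigma(t')\Pi(t)\preceq\Pi(t)$. Letting $t\downarrow t_0$ gives

$$\Pi_0\Sigma(t')\Pi_0\preceq\Pi_0. \tag{8}$$

The bound $P\preceq cI$ is equivalent to $\Phi\Phi^\top\preceq c\Sigma$. Together with (8), it shows that $\Pi_0\Phi$ is bounded, which is (i).

In (ii), $\Pi_0$ is a multiple of $oo^\top$, so (8) gives $o^\top\Pi_0o\le1/(o^\top\Sigma(t')o)$. The Cauchy–Schwarz inequality gives $o^\top\Pi(t)o\ge1/(o^\top\Sigma(t)o)$. Now pass to the limit in both.

For (iii), put $\Psi:=\Phi\exp(At)$, so that $\dot\Psi=\Theta\Phi C\exp(At)$. Since $\Pi^{1/2}\Phi$ is bounded, for any vector $a$ and $t<t'$ we have

$$\big|a^\top(\Psi(t')-\Psi(t))\big|\le c\int_t^{t'}\big|a^\top\Theta\Sigma^{1/2}\big|\le c\sqrt{t'-t}\,\sqrt{a^\top\Sigma(t)a}.$$

The last step uses the Cauchy–Schwarz inequality and (6). Therefore

$$\|\Pi(t)^{1/2}\Psi(t)\|\le\|\Pi(t)^{1/2}\Psi(t')\|+c\sqrt{t'-t_0}.$$

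Let $t\downarrow t_0$, and then let $t'\downarrow t_0$. □

We now construct frames from a differential equation

$$\frac{dw}{d\tau}=p(w),\qquad w(0)=w_0\in\mathbb R^k. \tag{9}$$

The system below has state $(\xi,\eta)$, control $\zeta$, and an extra input $\omega$. This input will let other states interact with a prescribed polynomial output $q(w)$.

**Proposition 2.3** *Let $p$ be a polynomial vector field and $q$ a row of polynomials, both with rational coefficients. From $p$ and $q$ one can compute a system with constant rational coefficients,*

$$\begin{aligned}d\xi&=(A_1\xi+B_1\zeta)\,dt+(C_1\xi+D_1\omega)\,dW,\\ d\eta&=(A_2\eta+B_2\zeta)\,dt+\zeta\,dW,\end{aligned}\tag{10}$$

*a coordinate vector $b$, and rational polynomial matrices $X(w)$, $Z(w)$, $\Gamma(\tau)$, $\Theta(\tau,w)$ with the following properties.*

*(i) $\Gamma(0)=I$, the inverse of $\Gamma$ is polynomial, and $b^\top Z=0$. The coordinates of $w$ occur among the entries of $X(w)$.*

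*(ii) Along any solution $w=w(\tau)$ of (9), the processes*

$$e=\Gamma(\eta-X\xi),\qquad v=\Gamma(\zeta-Z\xi-b\,q\omega) \tag{11}$$

*satisfy (5), identically in $(\xi,\eta,\zeta,\omega)$.*

*(iii) If the lifespan $\tau^*$ is finite, then $a^\top\Gamma(\tau)X(w(\tau))$ is unbounded on $[0,\tau^*)$ for every $a\ne0$.*

**Proof.** Write $\partial:=\sum_ip_i\,\partial/\partial w_i$. On polynomials in $w$ we have $d/dt=-\partial$. Choose an integer $\delta\ge1$ with $\deg p\le\delta$ and $\deg q\le2\delta$, and set

$$h:=(1+|w|^2)^\delta.$$

*Step 1: monomials.* Choose $\ell\ge1$ so that $K:=2^\ell$ exceeds the number of monomials in $w$ of degree at most $(3\ell+2)\delta$. This is possible because that number grows polynomially in $\ell$. Let $z$ be the row of these monomials, padded with zeros to length $K$. Let $b_1$ be the last coordinate vector of $\mathbb R^K$, so that $zb_1=0$.

A partial derivative of a monomial in $z$ is an integer multiple of a monomial in $z$. Hence

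$$\partial z=z\Omega,$$

where the entries of the $K\times K$ matrix $\Omega$ are integer multiples of the $p_i$, and $b_1^\top\Omega=0$. Define

$$M_1:=[\,\Omega,\ \ b_1q,\ \ hI_K\,].$$

*Step 2: halving.* The row $z$ is driven by the matrix $M_1$, which must in turn be recovered from $z$. A single Brownian motion does not allow us to do this directly. We use $\ell$ stages, each of which doubles the number of rows.

Let $N$ and $E$ denote the block matrices

$$N=\begin{bmatrix}0&0\\ I&0\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix},$$

with square blocks of the size required by the context. For $j=1,\dots,\ell$, split $M_j$ into its upper half $U$ and its lower half $L$, and put

$$X_j:=\begin{bmatrix}U&\partial^2L-\partial U\\ L&\partial L-U\end{bmatrix},\qquad M_{j+1}:=[\,2\partial U-\partial^2L,\ \ \partial^3L-\partial^2U\,].$$

Direct substitution gives

$$X_jE=M_j,\qquad \partial X_j=NX_j+X_jN+EM_{j+1}. \tag{12}$$

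Passing from $M_j$ to $M_{j+1}$ halves the number of rows and raises degrees by at most $3\delta$. So $M_{\ell+1}$ is a single row of degree at most $(3\ell+2)\delta$. By Step 1, there is a constant rational matrix $S$ with

$$M_{\ell+1}=zS.$$

*Step 3: the system.* Set $X_0:=z$. For $j=0,\dots,\ell$, take a state $\xi_j$ indexed by the columns of $X_j$. Take also a state $\eta_j$ and a control $\zeta_j$ indexed by its rows. Write

$$\chi_1:=(\xi_0,\omega,0),\qquad \chi_j:=\xi_{j-1}\ \ (j\ge2),\qquad \zeta_{\ell+1}:=\zeta_0,$$

where the three parts of $\chi_1$ match the three blocks of $M_1$. The system is

$$\begin{aligned}d\xi_0&=\zeta_1\,dt+S\xi_\ell\,dW,& d\eta_0&=\zeta_0\,dW,\\ d\xi_j&=N\xi_j\,dt+E\chi_j\,dW,\qquad& d\eta_j&=-(N\eta_j+E\zeta_{j+1})\,dt+\zeta_j\,dW\quad(1\le j\le\ell).\end{aligned}$$

It has the form (10). Put

$$\hat e_j:=\eta_j-X_j\xi_j,\qquad \hat v_j:=\zeta_j-M_j\chi_j\ \ (1\le j\le\ell),\qquad \hat v_0=\hat v_{\ell+1}:=\zeta_0-M_{\ell+1}\xi_\ell.$$

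Since $zb_1=0$, we have $zM_1\chi_1=z\Omega\xi_0$. This and (12) give

$$\begin{aligned}d(z\xi_0)&=z\hat v_1\,dt+M_{\ell+1}\xi_\ell\,dW,\\ d(X_j\xi_j)&=-(NX_j\xi_j+EM_{j+1}\xi_j)\,dt+M_j\chi_j\,dW.\end{aligned}$$

Subtracting from the equations for $\eta_j$, we obtain

$$d\hat e_0=-z\hat v_1\,dt+\hat v_0\,dW,\qquad d\hat e_j=-(N\hat e_j+E\hat v_{j+1})\,dt+\hat v_j\,dW.$$

Multiplying $\hat e_j$ by $\exp(-\tau N)=I-\tau N$ removes the term $N\hat e_j$. So (i) and (ii) hold with

$$X=\operatorname{diag}(X_0,\dots,X_\ell),\qquad \Gamma=\operatorname{diag}(1,I-\tau N,\dots,I-\tau N).$$

Here $b$ is the vector $b_1$ placed in block $1$, and $Z$ is defined by $(\hat v_0,\dots,\hat v_\ell)=\zeta-Z\xi-bq\omega$. The identity $b^\top Z=0$ is $b_1^\top\Omega=0$.

*Step 4: blow-up.* Suppose $\tau^*<\infty$. Then $w$ and $h$ are unbounded. Every $\partial^jh$ is unbounded too, since a function with a bounded derivative on a finite interval is bounded.

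If some columns of $M_j$ form the matrix $gI$, then some columns of $M_{j+1}$ form $2(\partial g)I$. Indeed, on the first half of those columns, $U=gI$ and $L=0$. By induction, some columns of $X_j$ form $2^{j-1}(\partial^{j-1}h)I$.

Now write $a=(a_0,\dots,a_\ell)$. If $a_0\neq0$, then $a_0z$ is unbounded. If $a_j\ne0$ with $j\ge1$, then $a_j^\top(I-\tau N)$ stays away from zero, so $a_j^\top(I-\tau N)X_j$ is unbounded. As $\Gamma X$ is block diagonal, (iii) follows. □

## 3 Main Results

Our results are collected in the following theorem.

**Theorem 3.1** *Let $Q=R=0$. For each of the two statements below there exist fixed rational matrices $A,B,C,D$ and a fixed rational $x_0$ for which it holds.*

**(A)** *From any Turing machine one can compute a rational $G\succeq0$ with the following property. If the machine halts, then (3) is solvable on $[0,1]$ and (LQ) has a unique optimal control, in feedback form. If it does not halt, then (LQ) is not attainable w.r.t. $x_0$.*

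**(B)** *As $G$ ranges over the rational matrices $G\succeq0$, the value $V(x_0)$ ranges over exactly the non-negative upper semicomputable numbers. A weight $G$ with value $\alpha$ can be computed from any program that lists a set of rationals with infimum $\alpha$.*

By (A), attainability is undecidable, and so is the solvability of (3). Part (B) is the strongest statement of its kind, because the value of every rational instance of (LQ) is upper semicomputable (Proposition 4.1).

We prove (A) in this section. The first step relates (LQ) to the lifespan of (9).

**Theorem 3.2** *From a rational polynomial vector field $p$ one can compute rational $A,B,C,D,x_0$ and a rational polynomial matrix $H(w)$ with the following property. For $Q=R=0$ and $G=H(w_0)^\top H(w_0)$, the statements below are equivalent.*

*(a) The lifespan of (9) exceeds $1$.*

*(b) The Riccati equation (3) is solvable on $[0,1]$.*

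*(c) (LQ) is attainable w.r.t. $x_0$.*

*(d) $V(x_0)>0$.*

**Proof.** Let $\delta:=\max(1,\deg p)$, and apply Proposition 2.3 with the scalar output $q=(1+|w|^2)^\delta$. Make $\omega$ a constant state, so that $x=(\xi,\eta,\omega)$ and $u=\zeta$. Put

$$H(w)x:=\eta-X(w)\xi,\qquad x_0:=(0,b,1).$$

By (11), we have a frame on $(t_0,1]$, where $t_0=1-\tau^*$ and $\Phi D=\Gamma$.

Suppose (a) holds. Then $t_0<0$, and Lemma 2.1 gives (b), which implies (c). Also $\Phi(0)x_0=\Gamma(1)b\ne0$, which gives (d).

Suppose (a) fails, so that $t_0\ge0$. Proposition 2.3(iii) and Lemma 2.2(i) give $\Pi_0=0$. Hence $P(t)\to0$ as $t\downarrow t_0$. Use the zero control up to a time $t>t_0$, and afterwards the feedback that annihilates the integrand in (7). The cost is at most $c\|P(t)\|$. Thus $V(x_0)=0$, and (d) fails.

We claim that no control has zero cost from an initial state with $\omega=1$. For such a control, (7) would give $e=0$ and $v=0$ on $(t_0,1]$. Since $b^\top Z=0$, (11) would then give

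$$b^\top\zeta(t)=q(w(1-t))\qquad\text{for a.e. } t>t_0.$$

Along (9), the function $q^{-1/2}$ has derivative $-\delta(1+|w|^2)^{-\delta/2-1}w^\top p(w)$, which is bounded. It also tends to zero as $\tau\uparrow\tau^*$. Hence $q(w(1-t))\ge c(t-t_0)^{-2}$, and $\zeta$ is not square integrable. This proves the claim. So (c) fails, and therefore (b) fails. □

Next we need a polynomial equation whose behavior can be prescribed. Let $\mathcal R_\nu$, $\nu=0,1,\dots$, be a standard numbering of the c.e. sets of rationals, and put

$$\beta_\nu:=\sup(\{1\}\cup\mathcal R_\nu)\in[1,\infty].$$

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [12]: every c.e. set of integer vectors is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

**Lemma 3.3** *There are a rational polynomial vector field $\hat p$ and a computable sequence of rational initial points with the following property. The solution of $d\hat w/ds=\hat p(\hat w)$ from the $\nu$-th point exists on $[0,\infty)$, and its coordinates are at most $1+\nu+s$ in absolute value. They include $s$, $1/(1+s)$, $\exp(-s)$ and a positive function $\gamma$ with*

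$$\int_0^\infty\gamma^2\,ds=\beta_\nu. \tag{13}$$

*The component of $\hat p$ corresponding to $\gamma$ is divisible by $\gamma$.*

**Proof.** *Step 1: a test for $\lambda<\beta_\nu$.* By the theorem just quoted, there is an integer polynomial $f(\nu,r)$, $r=(r_1,\dots,r_d)$, such that an integer pair $(r_1,r_2)$ extends to an integer zero of $f(\nu,\cdot)$ if and only if

$$r_2\ge1\quad\text{and}\quad (r_1+1)/r_2<\beta_\nu.$$

Choose an integer polynomial $\Lambda(\nu,r)\ge1$ that bounds $|\nabla_rf(\nu,\cdot)|$ on the unit ball around $r$. For real $\lambda,r_0,r$, define

$$\Delta:=\sin^2r_0+\sum_{j=1}^d\sin^2(r_0r_j),$$

$$g:=8\Big[(r_0-3)^2+f^2+(r_2\lambda-r_1)^2+(1+\lambda^2)(1+|r|^2)\Lambda^2\Delta\Big].$$

We claim that

$$g(\lambda,r_0,r)<2\ \Longrightarrow\ \lambda<\beta_\nu,\qquad\quad \lambda<\beta_\nu\ \Longrightarrow\ \inf_{r_0,r}g(\lambda,r_0,r)<1. \tag{14}$$

Suppose $g<2$, so that each term in the bracket is below $1/4$. Then $|r_0-\pi|<\pi/2$, and hence $|1-r_0/\pi|\le\frac12|\sin r_0|$. Let $\bar r_j$ be an integer nearest to $r_0r_j/\pi$. Then

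$$|r_j-\bar r_j|\le\tfrac12\big(|r_j||\sin r_0|+|\sin(r_0r_j)|\big),$$

so $|r-\bar r|^2\le(1+|r|^2)\Delta$. It follows that $\sqrt{1+\lambda^2}\,\Lambda\,|r-\bar r|<1/2$. Therefore $|f(\nu,\bar r)|<1$ and $|\bar r_2\lambda-\bar r_1|<1$. The first inequality makes $\bar r$ a zero of $f(\nu,\cdot)$. The second then gives $\lambda<(\bar r_1+1)/\bar r_2<\beta_\nu$.

Conversely, let $\lambda<\beta_\nu$. By Dirichlet's approximation theorem there are integer pairs with $|r_2\lambda-r_1|<1/10$ and $r_2$ arbitrarily large. For large $r_2$, such a pair extends to an integer zero $r$ of $f(\nu,\cdot)$. With $r_0=\pi$ we get $g<8[(\pi-3)^2+1/100]<1$. This proves (14).

*Step 2: a curve that visits every open set.* For $j=0,\dots,d$, put

$$r_j(s):=\frac{\sin (s^{j+1})}{1+\cos (s^{j+1})+1/(1+s)}.$$

For a nonconstant real polynomial $\phi$, integration by parts shows that $\int_0^s\exp(i\phi)$ is bounded in $s$. By Weyl's criterion, the curve $(s,s^2,\dots,s^{d+1})$ is equidistributed modulo $2\pi$. While these angles lie in a fixed compact subset of $(-\pi,\pi)^{d+1}$ modulo $2\pi$, the difference $r_j(s)-\tan(s^{j+1}/2)$ tends to zero uniformly as $s\to\infty$. Hence $(r_0(s),r(s))$ spends an infinite amount of time in every nonempty open subset of $\mathbb R^{d+1}$.

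*Step 3: the function $\gamma$.* Solve

$$\frac{d\lambda}{ds}=\gamma^2-\exp(-s),\quad\lambda(0)=1,\qquad \gamma:=\frac1{1+\exp\big(s\,[g(\lambda,r_0(s),r(s))-1]\big)}.$$

The right side is smooth and bounded, so the solution is global, and $\lambda(s)=\exp(-s)+\int_0^s\gamma^2$.

Whenever $\lambda\ge\beta_\nu$, (14) gives $g\geq2$. Then $\gamma<\exp(-s)$ and $d\lambda/ds<0$. Since $\lambda(0)\le\beta_\nu$, we have $\lambda\le\beta_\nu$ throughout, and so $\lambda_\infty:=\int_0^\infty\gamma^2\le\beta_\nu$.

Suppose $\lambda_\infty<\beta_\nu$. By (14) and continuity, there is a nonempty open set of points $(r_0,r)$ on which $g<1$ for all $\lambda$ near $\lambda_\infty$. By Step 2, $\gamma\ge1/2$ on a set of infinite measure. This contradicts $\lambda_\infty<\infty$, and (13) follows.

*Step 4: polynomial form.* Take as coordinates of $\hat w$:

- $\nu$, $s$, $1/(1+s)$, $\exp(-s)$, $\lambda$ and $\gamma$;
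- the sines and cosines of $s^{j+1}$, of $r_0(s)$ and of $r_0(s)r_j(s)$;
- the reciprocals of the denominators in Step 2.

Their values at $s=0$ are rational, and they satisfy the stated bound. By the chain rule, the derivative of each coordinate other than $\gamma$ is a rational polynomial in $\hat w$. The function $g$ is a rational polynomial in those other coordinates, and

$$\frac{d\gamma}{ds}=-\gamma(1-\gamma)\frac d{ds}\big[s(g-1)\big].$$

This completes the proof. □

**Proof of Theorem 3.1(A).** Append the coordinate $1/\gamma$ to $\hat w$. By the last assertion of Lemma 3.3, the enlarged vector field is still polynomial. Multiply it by $2\gamma^{-2}$, and call the result $p$. The solution of (9) is then the old solution in the new time $\tau=\frac12\int_0^s\gamma^2$. Since $s$ is itself a coordinate, the lifespan is exactly $\beta_\nu/2$.

Given a Turing machine, compute $\nu$ such that $\mathcal R_\nu=\{3\}$ if the machine halts and $\mathcal R_\nu=\emptyset$ otherwise. The lifespan is $3/2$ in the first case and $1/2$ in the second. Now apply Theorem 3.2. The field $p$ does not depend on the machine, so neither do $A,B,C,D$ and $x_0$. □

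The same construction applies to linear FBSDEs with constant coefficients, for which sharp solvability conditions are known in the scalar case [10].

**Corollary 3.4** *There is a fixed rational system (10), with $\omega\equiv1$, for which the following question is undecidable. Given a rational matrix $F$, is there a square-integrable adapted solution $(\xi,\eta,\zeta)$ with $\xi(0)=0$ and $\eta(1)=F\xi(1)$?*

**Proof.** Use the system just constructed, with $F=X(w_0)$. If the machine halts, take $\eta(0)=0$ and the feedback $\zeta=Z\xi+bq$. Then $v=0$ and $e=0$, so we have a solution. If the machine does not halt, a solution would be a control of zero cost from $(0,\eta(0),1)$. The proof of Theorem 3.2 excludes this. □

## 4 Regularization and the Optimal Value

Let $V_\epsilon$ denote the value of (LQ) when $R$ is replaced by $R+\epsilon I$. The next proposition records what this approximation always achieves.

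**Proposition 4.1** *Let the data of (LQ) be rational, with $Q,R,G\succeq0$. For rational $\epsilon>0$, the number $V_\epsilon(x_0)$ is computable, uniformly in $\epsilon$ and the data, and $V_\epsilon(x_0)\downarrow V(x_0)$ as $\epsilon\downarrow0$. Hence $V(x_0)$ is upper semicomputable. If (LQ) is attainable w.r.t. $x_0$, then $V(x_0)$ is a computable number.*

**Proof.** The solution of (3) for the perturbed problem satisfies $0\preceq P_\epsilon\preceq cI$, where $c$ is a computable bound for the uncontrolled cost. On a computable neighborhood of this set of matrices, (3) has a computable Lipschitz constant. So Euler's method computes $P_\epsilon(0)$ to any accuracy. For every control $u$,

$$V(x_0)\le V_\epsilon(x_0)\le J(x_0,u)+\epsilon\,\mathbb E\int_0^1|u|^2dt.$$

This gives the convergence. If $u$ is optimal, it also gives an error of at most $c\epsilon$. □

Theorem 3.2 says nothing about approximating the value, because the positive value in (d) may be extremely small. To prove (B), we must transfer the integral (13) to the value at full size. We do so by attaching to (10) a copy of Example 1.1, with a time-dependent $\theta$. The coupling is weak enough that it changes the value only by a computable factor.

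**Theorem 4.2** *There are fixed rational $A,B,C,D,x_0$, a computable sequence of rational matrices $H_\nu$, and real numbers $c_\nu$, computable uniformly in $\nu$, such that for $Q=R=0$ and $G=H_\nu^\top H_\nu$,*

$$V(x_0)=\exp(-\beta_\nu-c_\nu).$$

**Proof.** *Step 1: the system.* Take $p:=(1+s)^2\hat p$, with $\hat p$ and the initial points from Lemma 3.3. The solution of (9) is $\hat w(s)$ with

$$s=\frac\tau{1-\tau}=\frac1t-1.$$

Its lifespan is $1$. Define

$$\theta:=(1+s)\gamma,\qquad \psi:=\frac{\exp(-s)}{(1+s)^2},\qquad \rho:=\exp(1-\exp s).$$

The functions $\theta$ and $\psi$ are polynomials in $w$. Since $\dot s=-(1+s)^2$, we have

$$\dot\rho=\rho/\psi,\qquad \int_0^1\theta^2dt=\beta_\nu. \tag{15}$$

Apply Proposition 2.3 with $q:=(\psi,\ 1,\ \theta-\psi\,\partial\theta)$. Delete the control $b^\top\zeta$ by setting it to zero. Add two scalar controls $u_1,u_2$ and three scalar states,

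$$dy_0=0,\qquad dy_1=u_1\,dt+u_2\,dW,\qquad dy_2=u_2\,dt,$$

and set $\omega:=(u_1,y_1,y_2)$. The result is a system of the form (2), with rational coefficients independent of $\nu$. Let $x_0$ have $y_0=1$ and all other coordinates zero.

*Step 2: a frame.* To the processes (11), adjoin

$$e_o:=y_0+\rho(y_1+\theta y_2),\qquad v_o:=\rho u_2.$$

Using (15) and $\dot\theta=-\partial\theta$, we find

$$de_o=\Big(\theta v_o+\frac\rho\psi\,q\omega\Big)dt+v_o\,dW.$$

Since $b^\top\zeta=0$ and $b^\top Z=0$, (11) gives $q\omega=-b^\top\Gamma^{-1}v$. Thus the enlarged processes $(e,e_o)$ and $(v,v_o)$ satisfy an equation of the form (5).

At $x=0$ we have $v=\Gamma(\zeta-b\psi u_1)$ and $v_o=\rho u_2$. So the map from the controls to $(v,v_o)$ is invertible, and we have a frame $(\Phi,\Theta)$ on $(0,1]$. The matrix $H_\nu:=\Phi(1)$ is rational, because $\rho=1$ at $t=1$.

Let $o$ be the coordinate vector of the new row. That row of $\Theta$ is $(\theta o+\mu)^\top$, where

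$$\mu^\top:=-\frac\rho\psi\,\big(b^\top\Gamma^{-1},\ 0\big).$$

*Step 3: the value as a limit.* Under the zero control, the state stays at $x_0$. Waiting until time $t$ and then using the feedback from (7) shows that $V(x_0)\le x_0^\top P(t)x_0$. Conversely, every control satisfies $J(x_0,u)\ge\mathbb E\,x(t)^\top P(t)x(t)$. Here $P$ is bounded, and $x(t)\to x_0$ in mean square as $t\downarrow0$. Since $\Phi(t)x_0=o$, we conclude that $V(x_0)=o^\top\Pi_0o$.

The new row of $\Phi$ does not involve $\xi$. By Proposition 2.3(iii), $a^\top\Phi$ can therefore be bounded only if $a\in\mathbb Ro$. Lemma 2.2(i) and (ii) now give

$$V(x_0)=\lim_{t\downarrow0}\frac1{\sigma(t)},\qquad \sigma:=o^\top\Sigma o\ge1. \tag{16}$$

*Step 4: the correction is computable.* By (6),

$$-\dot\sigma=(\theta^2+\varphi)\sigma,\qquad \varphi:=\frac{2\theta\,o^\top\Sigma\mu+\mu^\top\Sigma\mu}{\sigma}. \tag{17}$$

In the estimates that follow, $c$ is computable from $\nu$. The function $\rho/\psi=(1+s)^2\exp(1+s-\exp s)$ is bounded. So Lemma 3.3 gives $\|\Theta\|\le c(1+s)^c$, and Gronwall's inequality gives $\|\Sigma\|\le\exp(c(1+s)^c)$. Each term of $\varphi$ contains the factor $\rho/\psi$. Hence

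$$|\varphi|\le\exp\big(c(1+s)^c-\exp s\big).$$

In particular, $|\varphi|$ has a computable bound on all of $(0,1]$.

On each interval $[t,1]$ with rational $t>0$, Euler's method computes $w$ and $\Sigma$, and hence $\int_t^1\varphi$, to any accuracy. It follows that $c_\nu:=\int_0^1\varphi\,dt$ is computable, uniformly in $\nu$. The formula for $V(x_0)$ now follows from (15), (16) and (17). □

**Proof of Theorem 3.1(B).** Use the system of Theorem 4.2. All its values are non-negative and upper semicomputable, by Proposition 4.1.

Conversely, let $\alpha\ge0$ be the infimum of a given c.e. set of rationals, and let $\bar\alpha$ be the first element listed. For each $\nu$, compute a positive integer $\kappa_\nu\ge\bar\alpha\exp(1+c_\nu)$. Put

$$\tilde\beta_\nu:=\log(\kappa_\nu/\alpha)-c_\nu\in[1,\infty].$$

A rational $r$ satisfies $r<\tilde\beta_\nu$ if and only if $\alpha<\kappa_\nu\exp(-r-c_\nu)$. This condition is c.e., uniformly in $\nu$. So there is a total computable function $\nu\mapsto\nu'$ with $\mathcal R_{\nu'}=\{r\in\mathbb Q:r<\tilde\beta_\nu\}$.

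Kleene's recursion theorem [14, Chapter 11] states that, from a program for any total computable function $\nu\mapsto\nu'$, one can compute an index $\nu$ with $\mathcal R_\nu=\mathcal R_{\nu'}$. For this index, $\beta_\nu=\tilde\beta_\nu$. By Theorem 4.2, the weight $G=\kappa_\nu H_\nu^\top H_\nu$ has value $\kappa_\nu\exp(-\beta_\nu-c_\nu)=\alpha$. □

**Corollary 4.3** *For the system of Theorem 3.1(B), with $Q=R=0$ and rational $G\succeq0$, the following hold.*

*(i) No algorithm computes $V(x_0)$ from $G$ with error less than $1/2$, even if it is promised that $V(x_0)\in\{0,1\}$.*

*(ii) There is a $G$ for which $V(x_0)$ is not computable. For this $G$, no computable sequence of rationals $\epsilon_j>0$ satisfies $V_{\epsilon_j}(x_0)-V(x_0)\le1/j$ for all $j$. Moreover, every c.e. set of rational lower bounds for $V(x_0)$ has supremum strictly less than $V(x_0)$.*

*(iii) The set of weights $G$ with $V(x_0)=0$ is $\Pi^0_2$-complete.*

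**Proof.** (i) Given a Turing machine, list $1$, and list $0$ as well if the machine halts. Apply (B).

(ii) Apply (B) to $\alpha=1-\sum_j4^{-j}$, where $j\ge1$ runs over the indices of halting machines. This number is upper semicomputable but not computable. By Proposition 4.1, a sequence $\epsilon_j$ as described would make it computable. So would a c.e. set of lower bounds with supremum $\alpha$.

(iii) The value is zero if and only if for every $j$ there is a rational $\epsilon>0$ with $V_\epsilon(x_0)<1/j$. This is a $\Pi^0_2$ condition. For hardness, apply (B) to $\alpha=1/(1+|\mathcal R_\nu|)$. It vanishes exactly when $\mathcal R_\nu$ is infinite, which is a $\Pi^0_2$-complete property [14]. □

Part (ii) limits every approach through duality. Consider any effectively generated sequence of SDP relaxations whose rational feasible points certify lower bounds on the value. On this one instance, the sequence leaves a positive gap.

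Part (iii) concerns controllability. The equality $V(x_0)=0$ says that $x(1)$ can be brought arbitrarily close to $\ker G$ in mean square. Approximate controllability of the whole state to the origin has a finite algebraic test, due to Goreac [4] and extended by Lü and Wang [9]. There is no such test for steering a given state to a given subspace.

## 5 Examples

The first example shows the mechanism of §2 in its smallest form. The second illustrates the halving step, and the third applies Theorem 3.1.

**Example 5.1** Return to Example 1.2, where $w(\tau)=w_0/(1-w_0\tau)$. With $e=\eta-w\xi$ and $v=u-w\xi$, we have $de=-wv\,dt+v\,dW$. Hence $\Sigma=\exp(\int_0^\tau w^2)=\exp(w-w_0)$. For $w_0<1$,

$$V=\Big(\eta(0)-\frac{w_0\,\xi(0)}{1-w_0}\Big)^2\exp\Big(-\frac{w_0^2}{1-w_0}\Big).$$

For $w_0\ge1$, the matrix $P(t)$ tends to zero at the blow-up time, and $V\equiv0$. At $w_0=1$, a control of zero cost would force $\xi(t)=t\eta(t)$ on $(0,1]$. So no optimal control exists there when $\xi(0)\ne0$.

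**Example 5.2** Take $M_j=\operatorname{diag}(f_1,f_2)$, and write primes for $\partial$. Step 2 of Proposition 2.3 gives

$$X_j=\begin{bmatrix}f_1&0&-f_1'&f_2''\\0&f_2&-f_1&f_2'\end{bmatrix},\qquad M_{j+1}=[\,2f_1',\ -f_2'',\ -f_1'',\ f_2'''\,].$$

By (12), this single row of derivatives drives a linear equation whose solution contains the diagonal matrix $M_j$. Producing $K$ rows requires derivatives of order only $3\log_2K$. This is why one Brownian motion is enough.

**Example 5.3** The single system of Theorem 3.1(B) has $\pi$, Euler's constant and one minus Chaitin's halting probability among its exact optimal values. The last of these is not attained, by Proposition 4.1. One can also compute a rational weight whose value is $1$ if Goldbach's conjecture is true and $0$ if it is false. For the system of Theorem 3.1(A), one can compute a rational weight for which an optimal control exists if and only if the axioms of ZFC are inconsistent.

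## 6 Concluding remarks

We have shown that singular stochastic LQ control over a finite horizon has no general algorithmic solution. This is so for convex problems with constant coefficients, one Brownian motion and a purely terminal cost. The $\epsilon$-approximation approaches the value from above, and by Theorem 3.1(B) this is the only restriction on the value besides non-negativity.

Our instances have $R=0$ and a singular $G$. Their dimensions are fixed but very large, and we have not tried to reduce them. The results leave open the case of small dimensions, as well as the cases $G\succ0$ and $Q\succ0$ with $R$ singular. We have also not determined the exact position of attainability in the arithmetical hierarchy.
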